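# The Regret–Cost Frontier of Cheap Bandits Is Given by a Sandpile

Claude

*Autonomous unpublished manuscript*

## Abstract

In cheap bandits, a learner seeks the maximum of a smooth reward on a graph and may observe the average over $w$ nodes at cost $1/w$. The known guarantee saves a quarter of the cost of probing single nodes. We determine how much can be saved. For every connected weighted graph, horizon and budget, the minimax regret is an explicit sensing term plus at most a constant multiple of the regret without a budget. The sensing term is exact. It is computed from the electrical energy of a *divisible sandpile*, whose level sets are optimal probes. Up to constant factors in regret and cost, one fixed family of disjoint connected groups is also optimal. We then find the least cost needed, in the worst case, on graphs of effective dimension $d$ and minimum degree $\delta$. Depending on the regret target, it is $(1-o(1))T$, of order $T/\delta$, or of order $\min\{T/\delta,\ d\log T\}$. The last two regimes are separated exactly at $\delta=d-1$.

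## 1. Introduction

A sensor network saves energy by reporting the average of many sensors, and an aircraft saves time by surveying from a higher altitude. In both cases a cheaper measurement locates the target less precisely. Hanawal, Saligrama, Valko and Munos (2015) modelled this as *cheap bandits*. Their algorithm CheapUCB starts with wide probes and narrows them over time. Its cost in $T$ rounds is at most $3T/4$, against $T$ for single nodes.

They posed the problem of minimizing the cost subject to regret of order $d\sqrt T$, where $d$ is the effective dimension. They left open the same problem with target $\sqrt{dT}$, and gave no lower bound on the cost.

We treat all targets at once by computing the frontier between regret and cost on each graph. The answer comes from a growth process. Put mass $x$ on a node $v$. Every node keeps at most one unit and passes the excess to its neighbors. Let $e_v(x)^2$ be the electrical energy of the resulting flow. A budget $B$ forces worst-case regret at least

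$$
P(T,B)=\max_v\ \min_{1\le x\le T/B}\ \big\{T-Bx+cB\,e_v(x)\big\}, \tag{1}
$$

where $c$ bounds the smoothness of the reward. A policy attains (1), with leading constant one, up to the ordinary regret of learning.

It follows that $3T/4$ is generally the wrong answer. One node of low degree can make every linear saving impossible at the target regret. When all degrees are large, the cost can fall to $O(d\log T)$.

## 2. Related Work

The closest work is Hanawal et al. (2015), which builds on the spectral bandits of Valko et al. (2014). Lower bounds of order $\sqrt{dT}$ on particular graphs appear in Hanawal et al. (2015) and Kocák et al. (2020). Ma and Scarlett (2026) prove a lower bound for general kernels that is tight up to logarithms. Thaker et al. (2021) use resistance distances for pure exploration on graphs. None of these lower bounds concerns the sensing cost. Bandits with knapsacks (Badanidiyuru et al., 2013) have a budget, but compare with the best affordable policy. Here the comparison is with the best node.

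Several of our tools are borrowed. The divisible sandpile and its description by an obstacle problem are due to Levine and Peres (2009). Energy minimization by such processes appears in chip-firing (Baker and Shokrieh, 2013) and flow diffusion (Fountoulakis et al., 2020). Running a finite bandit on a net is standard (Kleinberg, 2004). We choose the net by the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001), and our change of measure follows Auer et al. (2002).

Our main contribution is to show that the sandpile solves the game between a learner with a budget and a smooth reward. Its final mass gives the learner's strategy, and its potential at a suitable stage of growth gives the hardest reward.

## 3. Problem Setup

Let $G$ be a connected graph with node set $\mathcal V$, $N=|\mathcal V|\ge2$, and edge weights $a_{yz}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $q_i$. Write
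$$\mathcal E(f)=f'Lf=\sum_{\{y,z\}}a_{yz}(f(y)-f(z))^2 .$$
Degrees are weighted, and $\mathbf 1_A$ is the indicator of $A$.

### 3.1 Reward function

For a known $c>0$, the unknown reward belongs to
$$\mathcal F=\{f\in[0,1]^{\mathcal V}:\ \mathcal E(f)\le c^2\}.$$
Hanawal et al. add a regularizer $\lambda\|f\|_2^2$ to $\mathcal E(f)$. This shrinks the class, so our upper bounds still apply. Our lower bounds apply to their class with $c^2+\lambda N$ in place of $c^2$, so they describe the regime of small $\lambda$. Remark 1 needs only $\lambda\le1$.

### 3.2 Probes and their cost

A probe is a probability vector $s$ on $\mathcal V$. Unless stated otherwise, probes are *flat*: $s=\mathbf 1_A/|A|$, with cost $C(s)=1/|A|$. This is within a factor $1-1/N$ of the cost formula used in the results of Hanawal et al. (their equation (2)). Section 5.4 treats their quadratic cost $s'Ls$.

We consider three families of sets $A$: all nonempty sets, connected sets, and *neighborhood probes*. A neighborhood probe consists of a center and some of its neighbors. CheapUCB uses probes of this kind.

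### 3.3 Learning setting and performance metrics

In round $t$ the learner chooses $s_t$ and observes $\langle s_t,f\rangle$ plus independent standard Gaussian noise. Its regret and cost are
$$R_T=T\max f-\mathbb E\sum_{t=1}^T\langle s_t,f\rangle,\qquad C_T=\sum_{t=1}^TC(s_t).$$
A policy has *budget* $B$ if $\mathbb E\,C_T\le B$ for every $f\in\mathcal F$. The *frontier* $R^*(T,B)$ is the infimum of $\sup_{f\in\mathcal F}R_T$ over such policies.

When we refer to effective dimension, we set
$$\ell=\log(1+T/\lambda),\qquad \Lambda=\frac{T}{d\ell},$$
and assume $0<\lambda\le\Lambda/2$ and $N\ge2d$. The effective dimension used by Hanawal et al. is at most $d$ exactly when $\lambda_{d+1}+\lambda>\Lambda$. In that case $\lambda_{d+1}>\Lambda/2$.

## 4. Node Actions: The Learning Term

We first need a measure of the regret that remains when cost is ignored. For a nonempty set $Z$ and $y\notin Z$, the effective resistance is
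$$\operatorname{Res}(y,Z)=\max\{g(y)^2/\mathcal E(g):\ g\ne0,\ g=0\text{ on }Z\}.$$
It is $0$ if $y\in Z$, and $\infty$ if $Z$ is empty.

**Definition 1.** A nonempty set $Z$ is *$\theta$-separated* if $\operatorname{Res}(z,Z\setminus\{z\})\ge\theta$ for all $z\in Z$. It is a *$\theta$-net* if also $\operatorname{Res}(y,Z)\le\theta$ for all $y$. Let $n(\theta)$ be the largest size of a $\theta$-separated set, and put
$$\Gamma_T=\min\Big\{T,\ \inf_{\theta>0}\big[\sqrt{(n(\theta)-1)T}+cT\sqrt\theta\,\big]\Big\}.$$

**Proposition 1.** *A $\theta$-net exists for every $\theta>0$. Every policy, with any probes and any cost, has $\sup_{\mathcal F}R_T\ge\Gamma_T/16$. If the effective dimension is at most $d$, then*
$$\Gamma_T\le r_0:=\sqrt{dT}\,(1+2c\sqrt\ell).$$

Node actions attain regret $O(\Gamma_T)$, as the case $B=T$ of the next proposition shows. All proofs are in the appendices.

## 5. Group Actions: The Frontier

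### 5.1 Lower bound

A *mixture* is a probability distribution over probes. Let $K(b)$ be the set of means of mixtures with expected cost at most $b$. Even a learner who knows $f$ loses, per round and in the worst case,
$$\Delta(b)=\max_{f\in\mathcal F}\Big[\max f-\max_{s\in K(b)}\langle s,f\rangle\Big].$$
Not knowing $f$ adds only the learning term.

**Proposition 2.** *For any compact family of probes with a continuous cost, if $K(B/T)$ is nonempty, then*
$$\max\{T\Delta(B/T),\ \Gamma_T/16\}\ \le\ R^*(T,B)\ \le\ T\Delta(B/T)+64\,\Gamma_T .$$

The main task is to compute $\Delta$. A first bound comes from hiding the reward in a small set. Let $v\in A\ne\mathcal V$, and let $g$ be the function of least energy with $g(v)=1$ and $g=0$ outside $A$. Then $0\le g\le1$, so every flat probe has $\langle s,g\rangle\le|A|\,C(s)$. With $\eta=\min\{1,c\sqrt{\operatorname{Res}(v,A^c)}\}$, the reward $\eta g$ lies in $\mathcal F$, and under it

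$$R_T\ \ge\ \eta\,\big(T-|A|\,\mathbb E\,C_T\big). \tag{2}$$

### 5.2 Local smoothness and the sandpile

To get the exact value, we ask which affordable average best represents a given node.

**Definition 2.** For $v\in\mathcal V$ and $1\le x\le N$, the *odometer* $u_v^x$ is the pointwise least $u\ge0$ with $x\mathbf 1_v-Lu\le1$. The *sandpile* is $m_v^x=x\mathbf 1_v-Lu_v^x$. We put $e_v(x)=\sqrt{\mathcal E(u_v^x)}$.

Appendix C shows that the odometer exists, that $0\le m_v^x\le1$ with total mass $x$, and that the level sets of $m_v^x$ are connected.

**Theorem 1.** *Let the probes be all nonempty sets, or all connected sets. For $T/N\le B\le T$ we have $T\Delta(B/T)=P(T,B)$, with $P$ as in (1). Moreover:*

*(i) For every graph, horizon and such budget,*
$$\max\{P(T,B),\ \Gamma_T/16\}\ \le\ R^*(T,B)\ \le\ P(T,B)+64\,\Gamma_T .$$

*(ii) Fix $G$, $c$ and $1<w<N$, with $c^2$ at most the minimum degree. As $T\to\infty$,*
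$$R^*(T,T/w)=P(T,T/w)+O(\log T),$$
*where the implied constant depends on $G$, $c$ and $w$.*

**Corollary 1.** *Let $B_0(r)$ be the least $B\in[T/N,T]$ with $P(T,B)\le r$. For every target $r>128\,\Gamma_T$, the least budget that permits regret $r$ lies between $B_0(r)$ and $B_0(r/2)$.*

No target below $\Gamma_T/16$ is attainable. So, up to a constant factor in the target, the corollary solves the cost minimization problem on every graph.

### 5.3 Algorithm: SandpileMOSS

The upper bound in Theorem 1(i) is obtained by running MOSS (Audibert and Bubeck, 2009) on sandpiles grown from a net.

> **Algorithm 1: SandpileMOSS**
>
> **Input:** $G,T,B,c$. Set $w=T/B$.
>
> 1. Choose $\theta$ nearly attaining the infimum in $\Gamma_T$, and a $\theta$-net $Z$.
> 2. For $z\in Z$ and $0\le\tau<1$, let $A_z(\tau)=\{y:m_z^w(y)>\tau\}$.
> 3. In each round, let MOSS select $z\in Z$. Draw $\tau$ with density $|A_z(\tau)|/w$, probe $A_z(\tau)$, and return the observation to MOSS.

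Each sandpile is computed by one linear program and does not depend on $c$. Unlike CheapUCB, the algorithm does not narrow its probes over time.

A sensor network may need groups that are configured once and do not overlap. This loses only constant factors.

**Theorem 2.** *For every integer $2\le w\le N/2$, there are pairwise disjoint connected sets, each with at least $w$ nodes, such that MOSS on their averages satisfies*
$$C_T\le T/w\ \text{ always},\qquad \sup_{\mathcal F}R_T\le C_0\,R^*\big(T,T/(2w)\big).$$
*Here $C_0$ is universal, and $R^*$ allows all nonempty sets as probes.*

The group of $z\in Z$ consists of the nodes from which a random walk first meets the net at $z$ with probability greater than $1/2$.

### 5.4 Neighborhood probes and quadratic cost

Two other versions of the model have explicit frontiers, up to constant factors in regret and a factor two in the budget. By Proposition 2 it is enough to estimate $\Delta$. We set $\Delta(b)=\infty$ if $K(b)$ is empty.

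**Proposition 3.** *Let $G$ be unweighted with minimum degree $\delta$, and allow only neighborhood probes. For an integer $w\ge2$, suppose $H=\{y:\deg y\ge w-1\}$ is nonempty. Then*
$$\Delta(1/w)\ \le\ \min\Big\{1,\ \frac c{\sqrt\delta}+c\max_v\sqrt{\operatorname{Res}(v,H)}\Big\}\ \le\ 6\,\Delta\big(1/(2w)\big).$$

**Proposition 4.** *Allow all probability vectors as probes, with cost $s'Ls$. Assume $c^2\operatorname{Res}(y,\{z\})\le1$ for all $y,z$. For $b>0$, let $t_v$ be the least $t\ge0$ at which the personalized PageRank vector $(I+tL)^{-1}\mathbf 1_v$ costs at most $b$. Then*
$$\Delta(b)\ \le\ c\max_v\Big(\sum_i\frac{t_v^2\lambda_i\,q_i(v)^2}{(1+t_v\lambda_i)^2}\Big)^{1/2}\ \le\ \sqrt2\,\Delta(b/2).$$

### 5.5 The least cost at a given effective dimension

We return to flat probes and express the answer in the parameters of Hanawal et al. For integers $d\ge2$ and $\delta\ge1$, let $\mathcal G(d,\delta)$ be the connected unweighted graphs with $N\ge2d$, effective dimension at most $d$, and all degrees at least $\delta$.

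**Theorem 3.**

*(i) If a graph has a node of degree $\delta$, then worst-case regret at most $r$ requires budget at least $T-r\max\{1,\sqrt\delta/c\}$. The class $\mathcal G(d,\delta)$ contains such graphs.*

*(ii) On every graph in $\mathcal G(d,\delta)$, some policy with neighborhood probes has regret at most $3cT/\sqrt\delta+65r_0$ and always has $C_T\le T/(\delta+1)$. If $\delta\ge d-1$, it also always has $C_T\le8d\ell$.*

*(iii) Let $M=\delta+1$ if $\delta\le d-2$, and $M=\max\{\delta+1,\lceil\Lambda\rceil\}$ otherwise. On some graph in $\mathcal G(d,\delta)$, worst-case regret at most $\min\{1,c\}T/2$ requires budget at least $T/(2M)$.*

The lower bounds allow all sets as probes. For constant $c$ and any target $130r_0\le r\le\min\{1,c\}T/2$, we obtain the following.

| Minimum degree | Least budget, worst case over $\mathcal G(d,\delta)$ |
|---|---|
| $\delta=o\big((T/r)^2\big)$ | $(1-o(1))\,T$ |
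| $\delta\ge(6cT/r)^2$ and $\delta\le d-2$ | $\Theta(T/\delta)$ |
| $\delta\ge(6cT/r)^2$ and $\delta\ge d-1$ | $\Theta(\min\{T/\delta,\ d\ell\})$ |

For $r$ of order $\sqrt{dT\ell}$, the degree threshold $(T/r)^2$ is of order $T/(d\ell)$. Far below it almost nothing can be saved. Above it the total cost is $O(d\ell)$.

**Remark 1.** Take a large clique and attach one node of degree $\delta=\lceil\log_2T\rceil$. For large $T$ the effective dimension is $2$, and the ratio $\lambda_3/\lambda_2$ can be made arbitrarily large. A spike of height $\min\{1,c/\sqrt{\delta+\lambda}\}$ at the extra node satisfies the regularized smoothness condition. For $\lambda\le1$, the argument for (2) shows that cost $3T/4$ forces regret $\Omega(T/\sqrt{\log T})$. SpectralUCB has regret $\tilde O(\sqrt T)$ on this graph.

Thus Corollary 1 of Hanawal et al., which asserts matching regret with a linear saving, cannot hold with constants independent of the graph. Their explicit bound is not contradicted. Its constant $c'$ grows as the $3/2$ power of the maximum degree, which here is at least of order $T/\ell$.

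## 6. Examples

**Complete graph.** Here $u_v^x=\frac{x-1}{N-1}\mathbf 1_v$, so
$$P(T,B)=(T-B)\min\{1,\ c/\sqrt{N-1}\}.$$
Each unit of cost saved has the same price in regret.

**Cycle.** For odd $w=2j+1<N$, the pile fills an arc. The currents on each side of $v$ are $j,j-1,\dots,1$, so $e_v(w)^2=w(w^2-1)/12$ and $u_v^w(v)=(w^2-1)/8$. If $c^2w\le1$, case (a) in Appendix C applies and gives
$$P(T,T/w)=cT\sqrt{\frac{w^2-1}{12w}}.$$
In this range, $B\,P(T,B)^2$ is close to $c^2T^3/12$ for large $w$. Neighborhood probes cannot reach any budget below $T/3$.

## 7. Conclusion

The regret of cheap bandits splits into a learning term and a sensing term. The sensing term is given exactly by a divisible sandpile, and fixed disjoint groups attain the frontier up to constant factors. Effective dimension alone does not determine the possible saving, but together with the minimum degree it determines the worst case. We have not determined the regret against the best affordable policy, nor an explicit formula for flat probes under the quadratic cost.

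## A. Proof of Proposition 1

We use standard facts about electrical networks (Lyons and Peres, 2016, Chapter 2). For a nonempty set $Z$ and $z\in Z$, let $h_z$ equal $\mathbf 1_z$ on $Z$ and be harmonic elsewhere. Then
$$h_z\ge0,\qquad\sum_{z\in Z}h_z=1,\qquad\mathcal E(h_z)=1/\operatorname{Res}(z,Z\setminus\{z\}).$$
The harmonic extension of values on $Z$ has the least energy among all extensions. That energy is the Laplacian form of a weighted graph on $Z$, the *reduced network*, in which $z$ has degree $\mathcal E(h_z)$.

**Lemma 1.** *For every function $f$, node $y$ and $z\in Z$,*

$$\Big|f(y)-\sum_{z'\in Z}h_{z'}(y)f(z')\Big|^2\le\operatorname{Res}(y,Z)\,\mathcal E(f), \tag{3}$$

$$h_z(y)\,(f(y)-f(z))^2\le\operatorname{Res}(y,Z)\,\mathcal E(f). \tag{4}$$

*Proof.* Both are trivial for $y\in Z$, so let $y\notin Z$. The function $g=f-\sum_{z'}f(z')h_{z'}$ vanishes on $Z$, so it is orthogonal in energy to each $h_{z'}$. Hence $\mathcal E(g)\le\mathcal E(f)$, which gives (3).

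For (4), reduce the network to $Z\cup\{y\}$. There $y$ has degree $1/\operatorname{Res}(y,Z)$. Harmonicity of $h_z$ at $y$ shows that the edge $yz$ has weight $h_z(y)/\operatorname{Res}(y,Z)$. The energy of $f$ on this edge is at most $\mathcal E(f)$. ∎

**Existence of nets.** Let $D(Z)>0$ be the principal minor of $L$ on $\mathcal V\setminus Z$, with $D(\mathcal V)=1$. For $y\notin Z$, the resistance $\operatorname{Res}(y,Z)$ is the $(y,y)$ entry of the inverse of that submatrix. By Cramer's rule it equals $D(Z\cup\{y\})/D(Z)$.

Choose a nonempty $Z$ maximizing $\theta^{-|Z|}D(Z)$. Adding a node cannot increase this quantity, so $\operatorname{Res}(y,Z)\le\theta$ for all $y$. If $|Z|\ge2$, removing a node cannot increase it either, so $Z$ is $\theta$-separated. A singleton is separated by convention.

**Lower bound.** We have $\Gamma_T>0$, since $n(\theta)=N$ for small $\theta$. Choose $\theta$ with $cT\sqrt\theta=\Gamma_T/2$. By Definition 1, $n=n(\theta)$ satisfies $\sqrt{(n-1)T}\ge\Gamma_T/2$. In particular $n\ge2$.

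Let $Z$ be $\theta$-separated of size $n$, and put $\eta=\Gamma_T/(4T)$. The rewards $\eta h_z$ lie in $\mathcal F$, because $\eta\le1$ and $\eta^2/\theta\le c^2$.

The variables $X_z=T^{-1}\sum_t\langle s_t,h_z\rangle$ lie in $[0,1]$ and sum to one. So under the zero reward, some $z$ has $\mathbb E_0X_z\le1/n$. Let $\mathbb P_z$ be the law of the history under $\eta h_z$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_z)=\frac{\eta^2}2\,\mathbb E_0\sum_t\langle s_t,h_z\rangle^2\le\frac{\eta^2T}{2n}.$$
By Pinsker's inequality,
$$\mathbb E_zX_z\le\frac1n+\frac\eta2\sqrt{\frac Tn}\le\frac12+\frac14.$$
The regret under $\eta h_z$ is therefore at least $\eta T/4=\Gamma_T/16$.

**Effective dimension.** Let $Z$ be $\theta$-separated and $f=\sum_z\alpha_zh_z$. The reduced network has degrees at most $1/\theta$, so
$$\mathcal E(f)\le\frac2\theta\sum_z\alpha_z^2\le\frac2\theta\|f\|_2^2.$$
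By the Courant–Fischer theorem, $\lambda_{|Z|}\le2/\theta$. Since $\lambda_{d+1}>\Lambda/2$, we get $n(4/\Lambda)\le d$. Taking $\theta=4/\Lambda$ in Definition 1 gives $\Gamma_T\le r_0$. ∎

## B. Proof of Proposition 2

Fix $f$ and a policy with budget $B$. The law of the probe in a uniformly random round is a mixture of expected cost at most $B/T$. Its mean lies in $K(B/T)$, so $R^*\ge T\Delta(B/T)$. Proposition 1 gives the other lower bound.

For the upper bound we use Theorem 9.1 of Lattimore and Szepesvári (2020): on $k$ arms with 1-subgaussian noise, MOSS has regret at most $39\sqrt{kT}$ plus the sum of the gaps.

Our arms are mixtures. Their means lie in $[0,1]$ and their observations are $\sqrt{5/4}$-subgaussian. After rescaling, the regret against the best arm is at most

$$64\sqrt{(k-1)T}. \tag{5}$$

Indeed, for $2\le k\le T$ it is at most $44\sqrt{kT}+k\le45\sqrt{kT}$. It is zero for $k=1$, and at most $T$ for $k>T$.

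**Lemma 2.** *Suppose each node $v$ has a mixture whose mean $s_v$ satisfies $f(v)-\langle s_v,f\rangle\le\varepsilon$ for all $f\in\mathcal F$. Then MOSS on the mixtures of a $\theta$-net has*
$$R_T\le T\varepsilon+cT\sqrt\theta+64\sqrt{(n(\theta)-1)T}.$$

*Proof.* By (3), $\max f\le\max_Zf+c\sqrt\theta$. So the best arm is within $\varepsilon+c\sqrt\theta$ of $\max f$. Now apply (5) with $k=|Z|\le n(\theta)$. ∎

The sets $\mathcal F$ and $K(b)$ are convex and compact. The minimax theorem gives

$$\Delta(b)=\max_v\ \min_{s\in K(b)}\ \max_{f\in\mathcal F}\ \langle\mathbf 1_v-s,f\rangle. \tag{6}$$

So Lemma 2 applies with $\varepsilon=\Delta(B/T)$ and mixtures of expected cost at most $B/T$. Optimize over $\theta$, and use $R_T\le T$. ∎

## C. Analysis of SandpileMOSS

Fix $v$ and omit it from the notation.

**Lemma 3.** *The odometer $u^x$ exists, and:*

1. *$0\le m^x\le1$, $\sum_ym^x(y)=x$, and $m^x=1$ on $\{u^x>0\}\cup\{v\}$.*
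2. *$m^x$ is nondecreasing in $x$, and $u^x$ is continuous in $x$.*
3. *For $0\le\tau<1$, the set $\{m^x>\tau\}$ is connected.*
4. *For $x>1$, $u^x$ has its unique maximum at $v$. For $1<x\le2$, it is a positive multiple of $\mathbf 1_v$.*
5. *$e(x)^2=x\,u^x(v)-\sum_yu^x(y)$.*

*Proof.* Let $\mathcal U_x=\{u\ge0:x\mathbf 1_v-Lu\le1\}$. It is nonempty: solve $Lu=x\mathbf 1_v-(x/N)\mathbf 1_{\mathcal V}$ and add a constant. It is closed under pointwise minima, because $L\min(u,\tilde u)(y)\ge Lu(y)$ wherever $u(y)\le\tilde u(y)$. Hence a minimizer of $\sum_yu(y)$ over this closed set is its least element. Clearly $\min u^x=0$.

(1) If $u^x(y)>0$ and $m^x(y)<1$, we could lower $u^x(y)$ slightly and stay in $\mathcal U_x$. So $m^x=1$ on $\{u^x>0\}$. Where $u^x(y)=0$,

$$m^x(y)=x\mathbf 1_v(y)+\sum_za_{yz}u^x(z)\ge0. \tag{7}$$

In either case $m^x(v)=1$. The total mass is $x$ because $Lu^x$ sums to zero.

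(2) For $x\le x'$ we have $\mathcal U_{x'}\subseteq\mathcal U_x$, so $u^x\le u^{x'}$. If $u^{x'}(y)>0$, then $m^{x'}(y)=1\ge m^x(y)$. Otherwise (7) applies to both piles and gives the same inequality. Hence $\|m^{x'}-m^x\|_1=x'-x$. Continuity of $u^x$ follows, since it is determined by $Lu^x$ and $\min u^x=0$.

(3) Let $y$ maximize $u^x$ on a connected component of $\{u^x>0\}$. Then $0\le Lu^x(y)=x\mathbf 1_v(y)-1$, so $y=v$. Thus $\{u^x>0\}$ is empty, or is connected and contains $v$. By (7), any node other than $v$ with positive mass lies in this set or is adjacent to it. With (1), this proves (3).

(4) For $x>1$ we have $u^x\ne0$, and the preceding argument identifies its maximizer. For $x\le2$, the function $(x-1)\mathbf 1_v/\deg v$ lies in $\mathcal U_x$, so it dominates $u^x$.

(5) We have $e(x)^2=\langle u^x,x\mathbf 1_v-m^x\rangle$. Now use (1). ∎

### C.1 The value of the game, and Theorem 1(i)

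Let $w=T/B$. The case $w=1$ is trivial, so assume $w>1$. Define
$$\psi_v(x)=\frac{w-x+c\,e(x)}w,\qquad \Delta_v=\min_{1\le x\le w}\psi_v(x).$$
We must show that $\Delta(1/w)=\max_v\Delta_v$.

**The learner's strategy.** Let $A(\tau)=\{m^w>\tau\}$, so that $m^w=\int_0^1\mathbf 1_{A(\tau)}\,d\tau$. Draw $\tau$ with density $|A(\tau)|/w$ and probe the connected set $A(\tau)$. This mixture has mean $m^w/w$ and expected cost exactly $1/w$.

Put $b_v(f)=f(v)-\langle m^w,f\rangle/w$. For $f\in\mathcal F$ and $1\le x\le w$,

$$w\,b_v(f)=\langle Lu^x,f\rangle+(w-x)f(v)-\langle m^w-m^x,f\rangle\ \le\ c\,e(x)+(w-x). \tag{8}$$

We used the Cauchy–Schwarz inequality, $0\le f\le1$ and $m^w\ge m^x$. Thus $b_v(f)\le\Delta_v$. Taking $v$ to be a maximizer of $f$ gives $\Delta(1/w)\le\max_v\Delta_v$.

**The hardest reward.** Every flat probe, connected or not, satisfies $\langle s,f\rangle\le C(s)\sum_yf(y)$. Hence for $f\in\mathcal F$,
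$$\Delta(1/w)\ \ge\ J(f):=f(v)-\frac1w\sum_yf(y).$$
By Lemma 3(5), for $t>0$,
$$J(tu^x)=\frac tw\big[(w-x)u^x(v)+e(x)^2\big].$$
For $1<x\le w$, the function $f_x=c\,u^x/e(x)$ has energy $c^2$. Its maximum is $\varphi(x)=c\,u^x(v)/e(x)$, which is continuous in $x$. At least one of three cases holds.

- **(a)** $\varphi(w)\le1$. Then $f_w\in\mathcal F$ and $J(f_w)=c\,e(w)/w=\psi_v(w)$.
- **(b)** $\varphi(x)=1$ for some $x\in(1,w]$. Then $f_x\in\mathcal F$ and $J(f_x)=\psi_v(x)$.
- **(c)** $\varphi>1$ on all of $(1,w]$. By Lemma 3(4), $\varphi(x)=c/\sqrt{\deg v}$ for $x$ near $1$, so $c^2>\deg v$. Then $\mathbf 1_v\in\mathcal F$ and $J(\mathbf 1_v)=1-1/w=\psi_v(1)$.

In each case $\Delta(1/w)\ge\Delta_v$. This proves $T\Delta(B/T)=P(T,B)$. Part (i) follows from Proposition 2, and Lemma 2 shows that Algorithm 1 gives the upper bound. ∎

Since $J(f)\le b_v(f)\le\Delta_v$ on $\mathcal F$, the value of $x$ found in each case minimizes $\psi_v$.

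### C.2 Proof of Theorem 1(ii)

Write $\Delta=\Delta(1/w)$. The degree assumption excludes case (c), so each $\psi_v$ has a minimizer $x>1$.

Suppose $f\in\mathcal F$ has $b_v(f)=\Delta$. Then (8) is an equality at this $x$, so $\langle Lu^x,f\rangle=c\,e(x)$. Equality in Cauchy–Schwarz makes $f-f_x$ constant. By Lemma 3(4), $v$ is the unique maximizer of $f$.

The rewards in $\mathcal F$ with a maximizer other than $v$ form a compact set. We have just shown that $b_v<\Delta$ on it. So there is $\gamma>0$ such that $b_v\le\Delta-\gamma$ on this set, for every $v$. Consequently, for all $f\in\mathcal F$ and all $v$,

$$f(v)\ge\max f-\gamma\quad\Longrightarrow\quad\max f-\langle m_v^w,f\rangle/w\le\Delta. \tag{9}$$

Indeed, the loss equals $b_v(f)\le\Delta$ if $v$ is the unique maximizer. Otherwise it is at most $\gamma+b_v(f)\le\Delta$.

For large $T$, use the following policy.

1. Probe each node $k=\lceil8\gamma^{-2}\log(2NT)\rceil$ times.
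2. Probe $\mathcal V$ for $k'=\lceil Nk/(1/w-1/N)\rceil$ rounds.
3. In all remaining rounds, use the sandpile mixture of the node with the largest empirical mean.

The first two steps cost $Nk+k'/N\le k'/w$, so the policy has budget $T/w$. With probability at least $1-1/T$, all empirical means are within $\gamma/2$ of the truth, and (9) applies. The regret is at most $T\Delta+Nk+k'+1$. The lower bound is part (i). ∎

## D. Proof of Theorem 2

Let
$$\rho=\max\{\operatorname{Res}(v,A^c):\ v\in A,\ |A|<w\},\qquad R^*=R^*(T,T/(2w)).$$
By (2) and Proposition 1,

$$T\min\{1,c\sqrt\rho\}\le2R^*,\qquad\Gamma_T\le16R^*. \tag{10}$$

Choose $\theta_0$ attaining the infimum in Definition 1 within a factor $65/64$. Let $Z$ be a $\theta$-net for $\theta=\max\{\theta_0,5\rho\}$, and define
$$U_z=\{y:h_z(y)>1/2\},\qquad z\in Z.$$

*The groups are disjoint,* because $\sum_zh_z=1$.

*They are connected.* On a component of $U_z$ that misses $z$, the function $h_z$ would be harmonic and greater than $1/2$. Its values on the outer boundary would be at most $1/2$, contradicting the maximum principle.

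*They are large.* The function $(2h_z-1)_+$ equals $1$ at $z$, vanishes outside $U_z$, and has energy at most $4/\theta$. If $|U_z|<w$, this gives $\rho\ge\theta/4\ge5\rho/4$, which is impossible. So each round costs at most $1/w$.

*One of them is nearly optimal.* By (4), $|f(y)-f(z)|\le c\sqrt{2\theta}$ on $U_z$. Together with (3), this shows that some group average is within $(1+\sqrt2)c\sqrt\theta$ of $\max f$.

Now $|Z|\le n(\theta_0)$ and $\sqrt\theta\le\sqrt{\theta_0}+\sqrt{5\rho}$. By (5) and $R_T\le T$,
$$R_T\le6T\min\{1,c\sqrt\rho\}+65\,\Gamma_T .$$
The theorem follows from (10). ∎

## E. Proofs of Propositions 3 and 4

**Proposition 3.** If $s$ averages a center $z$ and $j\ge1$ of its neighbors, the Cauchy–Schwarz inequality gives

$$|f(z)-\langle s,f\rangle|\le\frac{\sqrt{j\,\mathcal E(f)}}{j+1}\le\sqrt{\frac{\mathcal E(f)}{j+1}}. \tag{11}$$

For any nonempty set $H$ and node $v$, draw $z\in H$ with probability $h_z(v)$, computed with $Z=H$. Probe $z$ together with all its neighbors. By (3) and (11), the mean $s_v$ of this mixture satisfies

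$$f(v)-\langle s_v,f\rangle\le c\sqrt{\operatorname{Res}(v,H)}+c/\sqrt\delta\qquad(f\in\mathcal F). \tag{12}$$

For the set $H$ in the proposition, each such probe costs at most $1/w$. This proves the first inequality.

For the second, let $\rho=\max_v\operatorname{Res}(v,H)$ and $b=1/(2w)\le1/4$. A spike at a node of degree $\delta$ gives $\Delta(b)\ge\frac34\min\{1,c/\sqrt\delta\}$. This suffices if $\rho\le4/\delta$.

Suppose $\rho>4/\delta$. Then $H\ne\mathcal V$, so $w>\delta$. Take $v$ attaining $\rho$, and $g\in[0,1]^{\mathcal V}$ with $g(v)=1$, $g=0$ on $H$ and $\mathcal E(g)=1/\rho$. A probe of width at least $w$ has its center in $H$. By (11), its average of $g$ is at most $1/\sqrt{w\rho}\le1/2$.

A mixture of expected cost at most $b$ uses such probes with probability at least $1/2$. The reward $\min\{1,c\sqrt\rho\}\,g$ therefore gives $\Delta(b)\ge\frac14\min\{1,c\sqrt\rho\}$. Since $1/\sqrt\delta<\sqrt\rho/2$, the claim follows. ∎

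**Proposition 4.** The cost is convex, so $K(b)$ consists of the probability vectors with $\mathcal E(s)\le b$. By assumption, every function of energy at most $c^2$ has a translate in $\mathcal F$. Writing $\tilde s_i=\langle s,q_i\rangle$, the inner maximum in (6) is therefore $c\,\beta_v(s)$, where
$$\beta_v(s)^2=\sum_{i\ge2}(q_i(v)-\tilde s_i)^2/\lambda_i .$$
Let $t=t_v$ and $p=(I+tL)^{-1}\mathbf 1_v$. This is a probability vector, by the maximum principle, and $\tilde p_i=q_i(v)/(1+t\lambda_i)$. Hence
$$\beta_v(p)^2=t^2\mathcal E(p)=\sum_i\frac{t^2\lambda_iq_i(v)^2}{(1+t\lambda_i)^2}.$$
This proves the first inequality. For any $s$, minimizing over each $\tilde s_i$ separately gives
$$\beta_v(s)^2+t^2\mathcal E(s)\ge\sum_i\frac{t^2\lambda_iq_i(v)^2}{1+t^2\lambda_i^2}\ge\beta_v(p)^2.$$
If $t>0$, then $\mathcal E(p)=b$. So $\mathcal E(s)\le b/2$ implies $\beta_v(s)^2\ge\beta_v(p)^2/2$. If $t=0$, then $\beta_v(p)=0$. The second inequality now follows from (6). ∎

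## F. Proof of Theorem 3

The examples use two facts. The clique $K_j$ has Laplacian eigenvalues $0,j,\dots,j$, and adding edges does not decrease any eigenvalue. Fix an integer $M'\ge\max\{\Lambda,\delta+1,2d\}$.

**(i)** Apply (2) with $A=\{v\}$, where $\deg v=\delta$ and so $\operatorname{Res}(v,A^c)=1/\delta$. For an example, join one new node to $\delta$ nodes of $K_{M'}$. This graph has $\lambda_3\ge M'\ge\Lambda$, so it belongs to $\mathcal G(d,\delta)$.

**(ii)** If $\delta\le d-2$, use the mixtures in (12) with $H=\mathcal V$, and apply Lemma 2 and Proposition 1.

Now let $\delta\ge d-1$ and $H=\{y:\deg y\ge\Lambda/8\}$. We claim that at most $d-1$ nodes lie outside $H$. Otherwise, choose $d$ such nodes. Consider the $(d+1)$-dimensional space of functions $f=\alpha+t\mathbf 1_{\mathcal V}$, with $\alpha$ supported on the chosen nodes. Since $N\ge2d$,
$$\|f\|_2^2\ge\Big(1-\frac dN\Big)\|\alpha\|_2^2\ge\frac12\|\alpha\|_2^2,\qquad\mathcal E(f)\le2\sum_y\deg(y)\,\alpha(y)^2\le\frac\Lambda4\|\alpha\|_2^2 .$$
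This gives $\lambda_{d+1}\le\Lambda/2$, a contradiction.

A node outside $H$ thus has at most $d-2$ neighbors outside $H$. Its degree is at least $d-1$, so it has a neighbor in $H$.

Fix $v\notin H$. Each neighbor of $v$ lies in $H$ or has a neighbor in $H$. This yields at least $\delta$ edge-disjoint paths of length at most two from $v$ to $H$. If $g$ vanishes on $H$, each path contributes at least $g(v)^2/2$ to $\mathcal E(g)$. Hence $\operatorname{Res}(v,H)\le2/\delta$.

The mixtures in (12) therefore lose at most $(1+\sqrt2)c/\sqrt\delta$ per round. Each of their probes costs at most $\min\{1/(\delta+1),8/\Lambda\}$, and $8T/\Lambda=8d\ell$. Lemma 2 and Proposition 1 give the regret bound.

**(iii)** Join $K_M$ and $K_{M'}$ by one edge. All degrees are at least $\delta$. If $\delta\le d-2$, at most $M+1=\delta+2\le d$ eigenvalues are below $\Lambda$. Otherwise $M\ge\Lambda$, and at most two are. In both cases the graph belongs to $\mathcal G(d,\delta)$.

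Let $A$ be the node set of $K_M$. Since $\mathcal E(\mathbf 1_A)=1$, we have $\operatorname{Res}(v,A^c)\ge1$ for $v\in A$. By (2), any budget $B<T/(2M)$ gives worst-case regret greater than $\min\{1,c\}T/2$. ∎
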